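# The Best Wiring and the Mean Determinant of Gaussian Graphical Models on Replacement Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinant of a class of Gaussian graphical models on the replacement product of two complete graphs is known in closed form. With sparse clouds in place of complete ones, the model depends on its *wiring*, i.e., on which vertex of a cloud is attached to which neighbouring cloud. For every $d$-regular base graph and every regular cloud of bounded degree, we show that some wiring has second eigenvalue at most $\Lambda+O(d^{-1/2})$. Here $\Lambda$ is an explicit function of the spectrum of the cloud and the spectral gap of the base, and it is asymptotically best possible for vertex-transitive clouds. For the complete base graph, we also obtain a closed form, exact up to a factor $1+o(1)$, for the determinant of the information matrix averaged over all wirings.

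## I. Introduction

A centred Gaussian vector in $\mathbb R^N$ with information matrix $\Sigma^{-1}$ has density proportional to
$$\exp\big(-\tfrac12\,\mathbf x^\top\Sigma^{-1}\mathbf x\big).$$
The nonzero entries of $\Sigma^{-1}$ give the graph of the model, the determinant gives its entropy, and the eigenvalues give its principal variances.

Molkaraie [1] computed the determinant for a class of models on $\mathcal K_n$ ⓡ $\mathcal K_{n-1}$, the graph in which each vertex of $\mathcal K_n$ is replaced by a complete *cloud*. These matrices have about $\sqrt N$ nonzero entries per row. A bounded number of entries per row requires a sparse cloud, such as a cycle. One must then choose a wiring, a choice that has no effect in [1]. We ask how good the best wiring is, and what becomes of the closed form.

Propositions 1 and 2 answer the first question. As a special case, take any simple $d$-regular graph with second eigenvalue at most $(1-1/\sqrt2)d$. Its vertices can be replaced by $d$-cycles so that the resulting cubic graph has second eigenvalue at most $2\sqrt2+3\sqrt{2/(d-1)}$. The value $2\sqrt2$ is the Ramanujan bound, and the constant $1-1/\sqrt2$ cannot be increased. Proposition 3 answers the second question for the average over wirings.

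The classical spectral bounds for replacement products [2] hold for all wirings, and therefore degenerate when the cloud is a poor expander. Cohen, Cohen and Maor [3] found the optimal second eigenvalue for a fixed vertex-transitive cloud when the base graph may be chosen as well. Products whose base is a random or pseudorandom lift are treated in [4], [5]. In this paper, the base graph is *prescribed* and only the wiring is chosen. The closest analogue of Proposition 3 known to us is the mean number of spanning trees of a random regular graph [6].

Our tools are the barrier functions, finite free convolutions and interlacing families of Marcus, Spielman and Srivastava [7]–[9], and the averaging over exterior powers of Hall, Puder and Sawin [10].

The rest of the paper runs as follows. Section II collects preliminaries and Section III defines the model. Section IV reduces the average over wirings to models with complete clouds. The best wiring is studied in Section V and the mean determinant in Section VI. Section VII contains examples.

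## II. Notation and preliminaries

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $e_k$ for the $k$-th elementary symmetric polynomial. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The coefficient of $u^k$ in $f$ is $[u^k]f$. Constants $C$ may change from line to line.

A real polynomial $p(z_1,\dots,z_n)$ is *stable* if it has no zero with all $\operatorname{Im}z_i>0$. A real point $\mathbf a$ is *above the roots* of $p$ if $p>0$ on $\mathbf a+[0,\infty)^n$. Put $\Phi_j^p=\partial_jp/p$. We use three facts from [7].

- If $B$ is real symmetric and all $B_i\succeq0$, then $\det(B+\sum_i z_iB_i)$ is stable or zero.
- Fixing a variable at a real value leaves a stable polynomial stable or zero.
- Above the roots of a stable $p$, each $\Phi^p_j$ is nonnegative and is nonincreasing in every coordinate.

Given real $h_1,\dots,h_m$, define a linear map on polynomials of degree at most $m$ by
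$$\mathcal Tz^k=e_k(z-h_1,\dots,z-h_m)\Big/\binom mk .$$
This is finite free convolution with $\prod_j(z-h_j)$, and it preserves the leading term. Its action $\mathcal T_i$ on the variable $z_i$ preserves stability, by the Grace–Walsh–Szegő theorem.

For $g>0$, let $\kappa(g)$ be the unique $x>\max_jh_j$ with
$$\frac1m\sum_{j=1}^m\frac1{x-h_j}=g .$$
Define $\kappa_f$ in the same way from the roots of a real-rooted $f$ of degree $m$. By [8, Theorem 1.7],
$$\kappa_{\mathcal Tf}(g)\le\kappa_f(g)+\kappa(g)-1/g. \tag{1}$$
We use (1) in the following form.

**(A)** *Let $f$ be real-rooted, of degree at most $m$, and positive on $[a,\infty)$, with $f'(a)/f(a)<mg$. Then $\mathcal Tf>0$ on $[a+\kappa(g)-1/g,\infty)$.*

Indeed, the hypotheses persist at some $a'<a$, and they hold there for $f(z)(1+\eta z)^{m-\deg f}$ when $\eta>0$ is small. Apply (1) to this polynomial and let $\eta\to0$, using Hurwitz's theorem.

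We also need [9, Theorems 3.3 and 3.4, Lemma 3.5].

**(B)** *Let $A,B$ be real symmetric. Let $V$ be a product of independent random matrices, each equal to either a fixed transposition or the identity. Then $\mathbb E\det(\lambda I-A-VBV^\top)$ is real-rooted. For each $k$, some outcome of $A+VBV^\top$ has its $k$-th largest eigenvalue at most the $k$-th largest root. A uniform permutation of any set of coordinates is such a product.*

## III. The model and its information matrix

The base $\mathcal G$ is a simple $d$-regular graph on $[n]=\{1,\dots,n\}$, with $d\ge3$. Put $N=nd$ and $m=d-1$. Let $P$ be the adjacency matrix of $\mathcal G$ divided by $d$, and let $\mu_2$ be its second largest eigenvalue.

There is one variable $x_{ij}$ for each ordered pair of adjacent vertices. The variables with first index $i$ form cloud $i$. Let $R$ be the permutation matrix that exchanges $x_{ij}$ and $x_{ji}$. Then $R^2=I$, and the diagonal blocks of $R$ vanish.

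Interactions inside a cloud are given by a real symmetric $d\times d$ matrix $H$ with $H\mathbf 1=c\mathbf 1$. From now on, $h_1,\dots,h_m$ are its eigenvalues on $\mathbf 1^\perp$.

A *wiring* $\sigma$ consists of a bijection $\sigma_i$ from the neighbours of $i$ to $[d]$, for each $i$. For a $d\times d$ matrix $B$, let $B_\sigma$ be block diagonal, with entry $B[\sigma_i(j),\sigma_i(k)]$ in position $(ij,ik)$. The information matrix is
$$\Sigma_\sigma^{-1}=\lambda I-A_\sigma,\qquad A_\sigma=H_\sigma+R. \tag{2}$$
If $H$ is an adjacency matrix, then $A_\sigma$ is the adjacency matrix of the replacement product. Up to a scalar factor, the homogeneous model of [1] has $\mathcal G=\mathcal K_n$ and $H$ a multiple of $J$.

Every wiring satisfies $A_\sigma\mathbf 1=(c+1)\mathbf 1$. Let $\chi_\sigma$ and $\lambda_*(\sigma)$ be the characteristic polynomial and the largest eigenvalue of $A_\sigma$ on $\mathbf 1^\perp$. When (2) is positive definite, $1/(\lambda-\lambda_*(\sigma))$ is the largest variance of a unit linear combination whose coefficients sum to zero. When $H$ has nonnegative entries, $\lambda_*(\sigma)$ is the second eigenvalue of $A_\sigma$.

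### A. Example

Let $\mathcal G=\mathcal K_n$, let $H$ be the $d$-cycle, and take the obvious wiring $\sigma_i(j)=j-i \bmod n$. The vector $x_{ij}=\cos\big(2\pi(\sigma_i(j)-\frac12)/d\big)$ has zero sum, is fixed by $R$, and is an eigenvector of $H_\sigma$. Hence $\lambda_*(\sigma)\ge1+2\cos(2\pi/d)$, which tends to $3$. We will see that the best wiring gives $2\sqrt2+o(1)$.

## IV. The average over wirings via complete clouds

Define the isometry $S:\mathbb R^n\to\mathbb R^N$ by $(Sf)_{ij}=f_i/\sqrt d$. Then $S^\top RS=P$. Let $\Pi=SS^\top$, and let $Q_i$ be the orthogonal projection onto the zero-sum vectors supported on cloud $i$. Thus $\Pi+\sum_iQ_i=I$. The matrix
$$M(y;\mathbf z)=y\Pi+\sum_iz_iQ_i-R$$
describes a model with complete clouds, since its diagonal blocks are combinations of $I$ and $J$. Expectations over $\sigma$ refer to a uniformly random wiring.

**Lemma 1.** *Let $B$ be real symmetric, with $B\mathbf 1=b\mathbf 1$ and remaining eigenvalues $b_1,\dots,b_m$. Then $\mathbb E\det(B_\sigma-R)$ is obtained from $\det M(b;\mathbf z)$ by replacing each $z_i^k$ with $e_k(b_1,\dots,b_m)/\binom mk$. The same holds for the restrictions to $\mathbf 1^\perp$.*

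*Proof.* Let $X$ be the restriction of $B_\sigma$ to the range of $Q_i$. With the other clouds fixed, Laplace expansion shows that the determinant is a linear function of the exterior powers $\wedge^0X,\dots,\wedge^mX$.

Changing $\sigma_i$ conjugates $X$ by the standard representation of the symmetric group, whose exterior powers are irreducible [11, Proposition 3.12]. By Schur's lemma, the mean of $\wedge^kX$ is $e_k(b_1,\dots,b_m)/\binom mk$ times the identity. For $X=z_iI$, it is $z_i^k$ times the identity. Apply this to each cloud in turn. ∎

In particular, let $p(\mathbf z)$ be the determinant of $M(\lambda-c;\mathbf z)$ on $\mathbf 1^\perp$. Then
$$\mathbb E\chi_\sigma(\lambda)=(\mathcal T_1\cdots\mathcal T_n\,p)(\lambda,\dots,\lambda). \tag{3}$$

## V. The best wiring

Inequality (1) concerns one variable. The next lemma shows that, after a small extra shift, averaging one cloud does not increase the barrier function of any other cloud. The error therefore does not accumulate with $n$.

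**Lemma 2.** *Let $p$ be stable, of degree at most $m$ in $z_1$. Let $\mathbf a$ be above its roots, with $\Phi_1^p(\mathbf a)\le mg$. For $\varepsilon>0$, put*
$$g'=g+\frac1{m\varepsilon},\qquad s=\varepsilon+\kappa(g')-\frac1{g'},\qquad \mathbf a'=(a_1+s,a_2,\dots,a_n).$$
*Then $\mathbf a'$ is above the roots of $\mathcal T_1p$, and $\Phi_j^{\mathcal T_1p}(\mathbf a')\le\Phi_j^p(\mathbf a)$ for all $j\ne1$.*

*Proof.* Fix $z_j\ge a_j$ for $j\neq1$, and let $f(z)=p(z,z_2,\dots,z_n)$. By monotonicity, $f'/f\le mg<mg'$ at $a_1+\varepsilon$. Thus (A) gives the first claim.

Now take $f(z)=p(z,a_2,\dots,a_n)$ and $f_j(z)=\partial_jp(z,a_2,\dots,a_n)$. By stability, $\operatorname{Im}(f_j/f)\le0$ when $\operatorname{Im}z>0$. A real rational function with this property has the form
$$\frac{f_j(z)}{f(z)}=\beta-\gamma z+\sum_k\frac{\alpha_k}{z-r_k},\qquad \gamma,\alpha_k\ge0,$$
where the $r_k<a_1$ are roots of $f$. Since $f_j/f\ge0$ on $[a_1,\infty)$, we have $\gamma=0$. Hence
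$$\Phi_j^p(\mathbf a)f(z)-f_j(z)=\sum_k\frac{\alpha_k}{a_1-r_k}\cdot\frac{(z-a_1)f(z)}{z-r_k}. \tag{4}$$

Each polynomial $(z-a_1)f(z)/(z-r_k)$ is real-rooted, has degree at most $m$, and is positive on $[a_1+\varepsilon,\infty)$. Its logarithmic derivative at $a_1+\varepsilon$ is less than $1/\varepsilon+mg=mg'$. By (A), its image under $\mathcal T$ is positive at $a_1+s$. Applying $\mathcal T$ to (4) gives $\mathcal Tf_j\le\Phi_j^p(\mathbf a)\,\mathcal Tf$ at that point. ∎

For $0\le\mu\le1$ and $0<\theta<1$, define
$$\Lambda_\theta=\max\Big\{c+\frac{\theta+\mu}{1+\theta\mu},\ \ \theta+\kappa\Big(\frac\theta{1-\theta^2}\Big)\Big\},\qquad \Lambda(H,\mu)=\inf_\theta\Lambda_\theta. \tag{5}$$
The second term is a free-convolution bound of the kind found in [3]. The first accounts for the prescribed base.

**Proposition 1.** *Suppose that $\mu_2\le\mu$. For every $\theta\in(0,1)$, some wiring satisfies $\lambda_*(\sigma)\le\Lambda_\theta+3/(\theta\sqrt m)$. Consequently,*
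$$\min_\sigma\lambda_*(\sigma)\le\Lambda(H,\mu)+\frac{6\|H\|+3}{\sqrt{d-1}}. \tag{6}$$

*Proof.* Take any $\lambda\ge\lambda_0:=\Lambda_\theta+3/(\theta\sqrt m)$. Put $y=\lambda-c$, $z=1/\theta$ and $g_0=\theta/(1-\theta^2)$. We work on $\mathbf 1^\perp$ in both $\mathbb R^N$ and $\mathbb R^n$.

At $\mathbf a=(z,\dots,z)$, we have $M=(zI-R)-(z-y)SS^\top$. Set
$$\Delta=(z^2-1)I-(z-y)(zI+P).$$
If $y\ge z$, then $M$ and $\Delta$ are positive definite. If $y<z$, then
$$\Delta\succeq\big(z^2-1-(z-y)(z+\mu)\big)I=(z+\mu)\Big(y-\frac{\theta+\mu}{1+\theta\mu}\Big)I\succeq\frac z{\sqrt m}I. \tag{7}$$
Since $(zI-R)^{-1}=(zI+R)/(z^2-1)$, a Schur complement again gives $M\succ0$. Thus $\mathbf a$ is above the roots of the stable polynomial $p$ in (3).

We have $Q_iS=0$ and $\operatorname{tr}(Q_iR)=0$, so the Woodbury formula gives
$$\Phi_i^p(\mathbf a)=\operatorname{tr}(Q_iM^{-1})=mg_0+\frac{z-y}{z^2-1}\operatorname{tr}\big(Q_iRS\,\Delta^{-1}S^\top RQ_i\big).$$
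The last term is nonpositive if $y\ge z$. Otherwise, (7) gives $(z-y)/(z^2-1)\le\theta$ and $\|\Delta^{-1}\|\le\theta\sqrt m$. The Frobenius norm of $Q_iRS$ is at most $1$, because each row of $RS$ has norm $d^{-1/2}$. In both cases,
$$\Phi_i^p(\mathbf a)\le m\big(g_0+\theta^2/\sqrt m\big).$$

Apply Lemma 2 to each variable in turn, with $\varepsilon=1/(\theta\sqrt m)$. Then $g'=g_0+(\theta^2+\theta)/\sqrt m$. Since $\kappa$ decreases and $1/\theta-1/g_0=\theta$, each coordinate of the final point is
$$\frac1\theta+\varepsilon+\kappa(g')-\frac1{g'}\le\theta+\kappa(g_0)+\varepsilon+\frac{g'-g_0}{g_0^2}\le\lambda_0 .$$
By (3), $\mathbb E\chi_\sigma(\lambda)>0$. This holds for every $\lambda\ge\lambda_0$, so the largest root $r$ of $\mathbb E\chi_\sigma$ is less than $\lambda_0$. Apply (B) with $k=2$ if $r<c+1$, and with $k=1$ otherwise. Either way, some wiring has $\lambda_*(\sigma)\le r$.

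Finally, $\Lambda_\theta\ge1/\theta-\|H\|$, while letting $\theta\to1$ gives $\Lambda(H,\mu)\le\|H\|+1$. Any minimizing sequence in (5) therefore has $\limsup1/\theta\le2\|H\|+1$, which proves (6). ∎

Call $H$ *vertex-transitive* if it is invariant under a transitive group of permutations of $[d]$.

**Proposition 2.** *Fix $c\ge0$ and $\mu\in[0,1)$. For $d\to\infty$, let $H=H_d$ be vertex-transitive, with nonnegative entries and row sum $c$. There are simple $d$-regular bases with $\mu_2\le\mu$ for which*
$$\min_\sigma\lambda_*(\sigma)=\Lambda(H,\mu)+o(1).$$
*For $\mu=0$, this holds with $\mathcal G=\mathcal K_{d+1}$.*

*Proof.* Only the lower bound remains. We count walks on a covering tree, as in the Alon–Boppana argument. Adding $(c+1)I$ to $H$ shifts both sides equally, so we may assume that $A_\sigma\succeq0$.

*Step 1: the base.* We construct $\mathcal G$ together with an $n\times n$ matrix $\Gamma\succeq0$ such that $\Gamma\mathbf 1=0$, $\operatorname{tr}\Gamma\le n$, and, for each fixed $\ell\ge0$,
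$$\Gamma_{ij}\ge\mu^\ell-o(1)\quad\text{whenever a walk of length $\ell$ joins $i$ and $j$.} \tag{8}$$
For $\mu=0$, take $\mathcal K_n$ and $\Gamma=I-J/n$, with the convention $0^0=1$.

For $\mu>0$, let $r=\lceil\sqrt d\rceil$. Choose $d$ elements of the group $\{\pm1\}^r$, with independent coordinates of mean $\nu=\mu-d^{-1/5}$. By Hoeffding's inequality and a union bound, both of the following hold with probability tending to one.

- Each of the $2^r-1$ nontrivial characters has average at most $\mu$ over the chosen elements.
- For $1\le j\le\log d$, the product of any $j$ of the elements has coordinate average within $d^{-1/5}$ of $\nu^j$.

The individual failure probabilities are at most $e^{-d^{3/5}/2}$ and $2e^{-d^{1/10}/2}$, respectively. Let $\mathcal G$ be the Cayley graph of these elements. The first property gives $\mu_2\le\mu$. The cases $j=1,2$ of the second show that $\mathcal G$ is simple and $d$-regular. Since each generator has order two, $\Gamma_{uv}=\langle u,v\rangle/r$ satisfies (8) and the other requirements.

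*Step 2: walks on the tree.* Lift any wiring to the universal covering tree of $\mathcal G$, obtaining an operator $\tilde A$. Choose a root cloud with indicator $\mathbf 1_o$. Working with formal series in $1/\lambda$, put $\psi=(\lambda I-\tilde A)^{-1}\mathbf 1_o$ and
$$t(\lambda)=\sum_kt_k\lambda^{-k-1}=\frac1d\sum_e\mu^{\ell(e)}\psi(e).$$
Here $\ell(e)$ is the tree distance from the root to the cloud of the variable $e$.

Let $\theta=\theta(\lambda)$ be the generating function of closed walks at a variable that avoid its $R$-edge, with a factor $\lambda^{-k-1}$ for length $k$. By transitivity, it is the same for all variables and all wirings. All closed walks at a variable can be decomposed either at its $R$-edge or within its cloud. This gives
$$\frac\theta{1-\theta^2}=\frac1d\operatorname{tr}\big((\lambda-\theta)I-H\big)^{-1}. \tag{9}$$

On the root cloud, $\psi=1/(\lambda-c-\theta)$. Consider another cloud, entered at a variable $e$ whose partner has value $a$. Then $\psi(e)=\theta a$, and on this cloud $((\lambda-\theta)I-H)\psi=(1-\theta^2)a\,\mathbf 1_e$. The values on the cloud thus sum to $(w+\theta)a$, where
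$$w=\frac{1-\theta^2}{\lambda-c-\theta}-\theta.$$
The values other than $\psi(e)$ sum to $wa$. Summing over the levels of the tree,
$$t(\lambda)=\frac1{\lambda-c-\theta}\Big(1+\frac{\mu(w+\theta)}{1-\mu w}\Big)=\Big(\lambda-c-\frac{\theta+\mu}{1+\theta\mu}\Big)^{-1}. \tag{10}$$

Every walk of $A_\sigma$ lifts to the tree, and all weights are nonnegative. Hence (8) gives, for fixed $k$,
$$\lambda_*(\sigma)^k\ge\frac1n\operatorname{tr}\big(\Gamma S^\top A_\sigma^kS\big)\ge t_k-o(1). \tag{11}$$

*Step 3: the limit.* It suffices to consider a subsequence along which $\min_\sigma\lambda_*(\sigma)$ tends to some $\lambda_\infty$, the spectral distribution of $H$ converges, and all coefficients of $\theta$ and $t$ converge. Identities (9) and (10) pass to the limit.

Fix a real $\lambda>\lambda_\infty$. By (11), the limiting series $t(\lambda)$ converges. It dominates $\sum_j(c+\theta)^j\lambda^{-j-1}$ coefficientwise, so $\theta(\lambda)$ converges and $\lambda-\theta>c$. The right side of (9) is then finite. The left side is $\sum_j\theta^{2j+1}$, so $0<\theta<1$.

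Both identities now hold numerically. Since $t(\lambda)>0$, (10) shows that the first term in (5) is less than $\lambda$. By (9), the second term is less than $\lambda+\delta$ for any $\delta>0$ and all large $d$. Thus $\limsup\Lambda(H,\mu)\le\lambda_\infty$. ∎

## VI. A holographic transformation and the mean determinant

We change basis on every edge by the matrix $I+\theta R$, whose determinant is $(1-\theta^2)^{N/2}$. Let $-1<\theta<1$, suppose that $\lambda-\theta$ is not an eigenvalue of $H$, and put
$$W=(1-\theta^2)\big((\lambda-\theta)I-H\big)^{-1}-\theta I .$$
Direct multiplication gives
$$(\lambda I-A_\sigma)(I+\theta R)=\big((\lambda-\theta)I-H_\sigma\big)(I-W_\sigma R).$$
Hence
$$\det\Sigma_\sigma^{-1}=\frac{\det\big((\lambda-\theta)I-H\big)^n}{(1-\theta^2)^{N/2}}\,\det(I-W_\sigma R). \tag{12}$$
This is an identity of Ihara–Bass type, familiar from Gaussian belief propagation [12]. Define $w$ by $W\mathbf 1=w\mathbf 1$, and put $\tau=\operatorname{tr}(W^2)/d$. Note that
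$$1-w=\frac{(1+\theta)(\lambda-c-1)}{\lambda-c-\theta}. \tag{13}$$

We choose $\theta$ so that $\operatorname{tr}W=0$. This is possible, in particular, when all eigenvalues $b$ of $\lambda I-H$ are at least $1+\delta$ for some $\delta>0$. The eigenvalues of $W$ are $(b^{-1}-\theta)/(1-\theta b^{-1})$. Their sum vanishes for some $0<\theta\le1/(1+\delta)$, and then $\|W\|\le1/(1+\delta)$.

**Proposition 3.** *Let $\mathcal G=\mathcal K_n$ with $n\to\infty$, where $H$, $\lambda$ and $\theta$ may depend on $n$. Suppose that $\operatorname{tr}W=0$, that $\|W\|$ is bounded, and that $\limsup\tau<1$. With $\Omega(x)=(1-x)e^{x+x^2/2}$,*
$$\mathbb E\det(\lambda I-A_\sigma)=(1+o(1))\,\frac{\det\big((\lambda-\theta)I-H\big)^n}{(1-\theta^2)^{N/2}}\cdot\frac{\Omega(w)}{\sqrt{\Omega(\tau)}}. \tag{14}$$
*The formula obtained by cancelling $\lambda-c-1$ from both sides, using (13), also holds at $\lambda=c+1$.*

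*Proof.* We prove convergence of each coefficient of a generating function, together with a uniform bound, a scheme used for random matrices in [13]. Pass to a subsequence along which $w$ and $\tau$ converge, and use the same letters for their limits. Fix $\tau_1>\tau$ and $\zeta>1$ with $q:=\zeta^2\sqrt{\tau_1}<1$.

Let $w_1,\dots,w_m$ be the eigenvalues of $W$ on $\mathbf 1^\perp$, so that $\sum_jw_j=-w$. Put $a_k=e_k(w_1,\dots,w_m)/\binom mk$, with $a_k=0$ for $k>m$. Let $\mathcal L$ replace each $u_i^k$ with $a_k$, and define
$$F(v;\mathbf u)=\det\Big(I-\big(v\Pi+\sum_iu_iQ_i\big)R\Big),\qquad \mathcal LF(v;\xi\mathbf u)=\sum_kZ_k(v)\xi^k .$$
By Lemma 1 and $R^2=I$, we have $\mathbb E\det(I-W_\sigma R)=\sum_kZ_k(w)$. All bounds below hold for large $n$, uniformly for $v$ in a fixed complex disc.

*Step 1: the numbers $a_k$.* Take $\tau'\in(\tau,\tau_1)$. The arithmetic–geometric mean inequality gives
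$$\prod_j|1+w_j\xi|\le\Big(1+\frac{C+|\xi|^2}m+\frac{|\xi|^2}m\sum_jw_j^2\Big)^{m/2}\le C(1+\tau'|\xi|^2)^{m/2}. \tag{15}$$
As in [14], Cauchy's estimate yields $|e_k(w_1,\dots,w_m)|\le C\tau'^{k/2}\beta_k^{1/2}$, where $\beta_k=m^m/(k^k(m-k)^{m-k})$. Since $\binom mk\ge\beta_k/\sqrt{8k}$ and $\beta_k\ge(m/k)^k$,
$$|a_k|\le C(\tau_1k/m)^{k/2}. \tag{16}$$
The $w_j$ are bounded, so $\prod_j(1+w_j\xi/\sqrt m)\to e^{-\tau\xi^2/2}$ locally uniformly. Hence, for fixed $k$,
$$m^{k/2}a_k/k!\to[\xi^k]\,e^{-\tau\xi^2/2}. \tag{17}$$
We also have $na_1\to-w$, $na_2\to-\tau$, and $na_k\to0$ for $k\ge3$.

*Step 2: reduction to order $n$.* Let $U=\operatorname{diag}(u_i)$ with all $|u_i|<1$. The matrix $v\Pi+\sum_iu_iQ_i$ is the sum of $S(vI-U)S^\top$ and the diagonal matrix equal to $u_i$ on cloud $i$. The Matrix Determinant Lemma gives
$$F=D\prod_{i<j}(1-u_iu_j),\qquad D=\det\big(I-(vI-U)L\big),$$
where
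$$L_{ij}=\frac1{d(1-u_iu_j)}\quad(i\ne j),\qquad L_{ii}=\frac1d\sum_{j\ne i}\frac{u_j}{1-u_iu_j}.$$
Suppose that all $|u_i|\le1/\zeta$. The matrix $\big(1/(1-u_iu_j)\big)_{i,j}$ is the sum of the rank-one matrices $(u_i^ku_j^k)_{i,j}$, so its trace norm is $O(n)$. Accounting for the diagonal gives $\|L\|_1\le C(1+\sum_i|u_i|)$. Therefore
$$|D|\le\exp\Big(C+C\sum_i|u_i|\Big). \tag{18}$$

*Step 3: fixed $k$.* Write $p_k=\sum_iu_i^k$. Set all but a fixed number of the variables to zero. Then $(vI-U)L$ differs from $v(J+(p_1-1)I)/d$ in a fixed number of rows, by entries of size $O(1/d)$. The difference has trace norm $O(d^{-1/2})$.

The map $X\mapsto\det(I-X)$ is Lipschitz on trace-norm balls, uniformly in the dimension. Hence $D\to(1-v)e^{v-vp_1}$ locally uniformly. Each monomial coefficient of the symmetric polynomial $F$ thus converges to that of
$$(1-v)\exp\Big(v-vp_1-\sum_{k\ge1}\frac{p_k^2-p_{2k}}{2k}\Big). \tag{19}$$

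Let $Y$ be a standard real Gaussian. On symmetric functions of fixed degree, $\mathcal L$ converges to the expectation after the substitution
$$p_1=-w+\mathrm i\sqrt\tau\,Y,\qquad p_2=-\tau,\qquad p_k=0\quad(k\ge3).$$
To see this, let $\phi(u)=1+\phi_1u+\phi_2u^2+\cdots$. The coefficients of $\prod_i\phi(u_i)$, as a series in the $\phi_k$, are all the monomial symmetric functions. By Step 1,
$$\mathcal L\prod_i\phi(u_i)=\Big(1+\sum_{k\ge1}\phi_ka_k\Big)^n\to e^{-w\phi_1-\tau\phi_2}$$
coefficientwise. The substitution gives $\mathbb E\exp\big(\phi_1p_1+(\phi_2-\phi_1^2/2)p_2\big)$, which is the same series.

It follows from (19) that $Z_k(v)$ converges to the coefficient of $\xi^k$ in
$$(1-v)\,e^{v-\tau\xi^2/2-\tau^2\xi^4/4}\;\mathbb E\,e^{-v\xi p_1-\xi^2p_1^2/2}. \tag{20}$$
This function is analytic for $\tau|\xi|^2<1$. At $\xi=1$ and $v=w$, the exponent inside the expectation is $(w^2+\tau Y^2)/2$. There, (20) equals $\Omega(w)/\sqrt{\Omega(\tau)}$.

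*Step 4: large $k$.* For $f$ of degree at most $m$, the beta integral gives
$$\mathcal L\,f(\xi u)=\frac{m+1}\pi\int_{\mathbb C}f(u)\prod_j(1+\xi w_j\bar u)\,\frac{d^2u}{(1+|u|^2)^{m+2}}. \tag{21}$$
Put $X=v\Pi+\sum_iu_iQ_i$. The diagonal blocks of $(R-X)(R-X)^*$ are those of $I+XX^*$. By Fischer's inequality,
$$|F|\le(1+|v|^2)^{n/2}\prod_i(1+|u_i|^2)^{m/2}.$$
Apply (21) in every variable, with $|\xi|=\zeta^2$. By (15) and the substitution $s=|u|^2/(1+|u|^2)$, each variable contributes a factor of at most
$$C(m+1)\int_0^1\big(1-(1-q^2)s\big)^{m/2}ds\le\frac{2C}{1-q^2}.$$
Cauchy's estimate gives $|Z_k|\le e^{Cn}\zeta^{-2k}$. Hence there is a constant $C_0$ such that $|Z_k|\le\zeta^{-k}$ for $k\ge C_0n$.

*Step 5: the range $k\le C_0n$.* Apply Cauchy's estimate to (18) in the variables that occur in a given monomial. The coefficients of $D$ are then dominated in absolute value by those of
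$$C\prod_i\psi(u_i),\qquad \psi(u)=1+C\sum_{j\ge1}\zeta^ju^j .$$
Those of $\prod_{i<j}(1-u_iu_j)$ are dominated by those of $\exp\big((\sum_iu_i)^2/2\big)=\mathbb E\exp(Y\sum_iu_i)$.

For $2j\le C_0n$, Markov's inequality shows that the event $\mathcal E=\{Y^2\le2C_0n+2\}$ carries at least half of $\mathbb EY^{2j}$. Consequently,
$$\sum_{k\le C_0n}|Z_k|\zeta^k\le C\,\mathbb E\big[\Psi(|Y|/\sqrt m)^n;\ \mathcal E\big], \tag{22}$$
where
$$\Psi(x)=\sum_{k\le m}|a_k|\zeta^k\,[u^k]\big(e^{x\sqrt m\,u}\psi(u)\big).$$

On $\mathcal E$, the argument $x$ is bounded. Consider the term of $\Psi$ that uses $u^j$ from $\psi$ and $u^l$ from the exponential, where $k=j+l\le m$. By (16), it is at most
$$Cq^k(k/m)^{j/2}(x\sqrt k)^l/l!\,.$$
Together with $a_1=O(1/m)$, this gives the following bounds.

- The terms with $j\ge2$ sum to $O(1/m)$.
- The terms with $j=1$ sum to $O(1/m+x/\sqrt m)$.
- The terms with $j=0$ sum to $1+O(x/\sqrt m)+x^2b_m(x)$, where $x^2b_m(x)$ collects those with $l\ge2$. By (17) and dominated convergence, $b_m(x)\to(e^{\zeta^2\tau x^2/2}-1)/x^2$ uniformly.

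With $\gamma=\zeta^2\tau_1<1$, we obtain $\Psi(x)\le e^{\gamma x^2/2}(1+C/m+Cx/\sqrt m)$ for large $n$. The right side of (22) is therefore at most
$$C\,\mathbb E\exp\Big(\frac nm\Big(\frac{\gamma Y^2}2+C+C|Y|\Big)\Big)=O(1).$$

Steps 4 and 5 give $|Z_k(v)|\le C\zeta^{-k}$ for all $k$. Thus $\sum_kZ_k(v)$ converges to the value of (20) at $\xi=1$, locally uniformly in $v$ by Vitali's theorem. Since $F$ is divisible by $1-v$, the quotients by $1-v$ also converge locally uniformly. The limiting quotient is nonzero at $v=w$. Both claims now follow from (12) and (13). ∎

Suppose in addition that $H$ is vertex-transitive with nonnegative entries. Let $\lambda\ge c+1+\delta$ for a fixed $\delta>0$, and choose $\theta$ as before Proposition 3. Then $W$ has zero diagonal, nonnegative entries and norm less than one. Every wiring therefore satisfies
$$\log\det(I-W_\sigma R)=-\sum_{k\ge1}\frac{\operatorname{tr}(W_\sigma R)^k}{k}\le0 .$$
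In this case, (14) also gives the *largest* determinant over all wirings, up to a bounded factor.

## VII. Numerical examples

We first check (14) against [1]. The second example there is $-20/9$ times (2), with $\lambda=-5/4$ and $H=\frac9{20}J$. Here $\theta\to-4/5$, $w\to4/5$ and $\tau\to0$. Formula (14) gives $\det\Sigma^{-1}\sim\frac15e^{4/5}n^n(5/3)^N$. This agrees with the exact value $(n+4)(5n+4)^{n-1}5^{n(n-2)}3^{-N}$ from [1].

Next, let $H$ be the $d$-cycle. For $0<q<1$,
$$\frac1d\operatorname{tr}\big((q+1/q)I-H\big)^{-1}=\frac q{1-q^2}\cdot\frac{1+q^d}{1-q^d}. \tag{23}$$
Remove the eigenvalue $2$ and use $dq^{d-1}\le1+q+\dots+q^{d-1}$. This gives $\kappa(\theta/(1-\theta^2))\le\theta+1/\theta$, with equality in the limit $d\to\infty$. In that limit, the second term of (5) dominates exactly when $2\mu\theta^2+\theta\le1$. Hence
$$\Lambda(H,\mu)\to2\theta+\frac1\theta,\qquad \theta=\min\Big\{\frac1{\sqrt2},\ \frac2{1+\sqrt{1+8\mu}}\Big\}.$$
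If $\mu_2\le1-1/\sqrt2\approx0.293$, Proposition 1 gives a wiring with
$$\lambda_*(\sigma)\le2\sqrt2+3\sqrt{2/(d-1)} .$$
By Proposition 2, no larger constant can replace $1-1/\sqrt2$. For instance, $\mu=3/8$ gives the limit $17/6>2\sqrt2$.

Finally, keep the cycle and take $\mathcal G=\mathcal K_n$. Write a fixed $\lambda>2\sqrt2$ as $2q+1/q$, with $0<q<1/\sqrt2$. By (23), the equation $\operatorname{tr}W=0$ has a solution $\theta$ exponentially close to $q$. Then $w\to2q^2/(1-q)$ and $\tau\to2q^4/(1-q^2)<1$, and
$$\mathbb E\det(\lambda I-A_\sigma)=(1+o(1))\big(q\sqrt{1-q^2}\big)^{-N}\frac{\Omega(w)}{\sqrt{\Omega(\tau)}}.$$
At $\lambda=3$, we have $q=1/2$, $w=1$ and $\tau\to1/6$. By the matrix-tree theorem, the mean number of spanning trees of these cubic graphs is
$$\frac{\mathbb E\chi_\sigma(3)}N\sim\frac{3\sqrt{6/5}\;e^{203/144}}N\Big(\frac4{\sqrt3}\Big)^N\approx\frac{13.46}N\Big(\frac4{\sqrt3}\Big)^N .$$

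## VIII. Conclusion

Models with complete clouds determine the average over wirings for every cloud with constant row sums. From this we obtained a bound on the best wiring of any prescribed regular base. As $d\to\infty$, the bound is the best possible in terms of the spectral gap of the base, for vertex-transitive clouds of bounded degree. We also obtained an asymptotically exact mean determinant over $\mathcal K_n$.

Proposition 1 controls only the upper end of the spectrum, and its proof does not give an efficient algorithm. We do not know whether its error term can be removed for $\mathcal K_n$.
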